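# Instrumental Variables with Confounding and Selection: A Complete Classification of Sharp Bounds

Claude

*Autonomous unpublished manuscript*

> An instrument that violates the exclusion assumption may still bound the causal effect. Elwert and Segarra [2020] found one instance: when selection depends on the treatment alone, the instrumental variables (IV) and OLS estimators lie on opposite sides of the effect. This paper finds all instances. We consider linear normal models on any acyclic causal graph, with any number of hidden variables and with adjustment or log-concave selection on any variables that the outcome does not affect. The data are the partial covariances of instrument, treatment, and outcome. We obtain four results. First, apart from conditional independence models, such graphs generate only five models for three variables, up to closure. Second, the sharp identified set for the effect is a point, one of four explicit bounded intervals, or the whole line. Third, the graph determines which case applies, and the case can be found in polynomial time. Fourth, two biased IV and OLS estimators bracket the effect for all parameter values if and only if an intervention on a single variable would make instrument, treatment, and structural error independent. The proofs use the structure theory of matroids.

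## 1 Introduction

Graphical criteria for instrumental variables give a binary verdict: the IV estimator is consistent, or it is not [Pearl 2009; Henckel et al. 2022]. In applications the verdict is often negative, for example because the sample was selected on a consequence of treatment [Swanson et al. 2015]. The analyst then needs to know what can still be learned.

Elwert and Segarra [2020] computed the exact IV and OLS biases in four linear models with treatment-induced selection. In the simplest model the two biases have opposite signs, so the estimators bracket the effect. This bound follows from the graph, with no assumption on the sign or size of any coefficient. It can fail, however, when a single arrow is added. Their examples raise three questions. Which graphs give the bracket? Can the bracket be tightened? And where it fails, does some other bound hold?

Earlier work does not answer these questions, for two reasons. First, bounds for imperfect instruments typically require discrete variables [Balke and Pearl 1997; Gabriel et al. 2020] or assumptions on the sign or size of the violation [Conley et al. 2012; Nevo and Rosen 2012]. Second, the general theory of linear graphs concerns equality constraints and point identification [Cai and Kuroki 2008; Sullivant et al. 2010; Drton et al. 2018], whereas bounds come from inequality constraints. These have been derived for special families, such as factor models [Anderson and Rubin 1956], independent hidden common causes [Drton and Yu 2010], and singly connected graphs [Peña 2020].

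This paper has two main results. Theorem 1 lists every set of covariance matrices that a linear causal graph can generate for three variables, up to closure, however large its hidden part. The list is short, and each entry has a graphical criterion. Theorem 2 converts the list into sharp bounds on the causal effect.

Three consequences stand out. First, the bracket of Elwert and Segarra has a simple necessary and sufficient condition, and it cannot be tightened using these covariances. Second, exactly three other bounded intervals can occur. One of them applies to an instrument that is confounded with the outcome. Third, in their models where the bracket fails, the covariances are compatible with every value of the effect.

Section 2 sets out the models. Section 3 defines the estimators and the identified set. Section 4 gives the graphical criteria. Section 5 states the results and applies them. Section 6 concludes. Proofs are in the Appendix.

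## 2 Causal Graphs

A *causal graph* is a directed acyclic graph whose nodes are scalar variables, observed or hidden. Each variable is a linear function of its parents plus a normal error. The errors are independent and have arbitrary positive variances. The path coefficients are arbitrary real numbers. Two variables have zero partial covariance given a set $\mathbf C$ for all parameter values if and only if $\mathbf C$ d-separates them [Pearl 2009; Sullivant et al. 2010].

We allow two conditioning procedures, separately or together. *Covariate adjustment* partials out a set $\mathbf X$ linearly. *Selection* retains a unit ($R=1$) with probability $w(\mathbf S)$, where $\mathbf S$ is a set of $k$ nodes and $w$ is an unknown log-concave function. This covers truncation to a half-line, an interval, or any convex region, as well as probit and logit selection.

Selection can be drawn in the graph. Add $k$ new nodes $\mathbf S^*$, each a child of every member of $\mathbf S$.

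**Proposition 1.** *As $w$ varies, the covariance matrices of the original variables given $R=1$ are exactly their conditional covariance matrices given $\mathbf S^*$, as the equations of $\mathbf S^*$ vary. If $k=1$, the rules $R=\mathbf 1(S\ge s_0)$ produce a dense subset of these matrices.*

This follows from classical selection formulas [Aitken 1934], and the case $k=1$ is implicit in Elwert and Segarra [2020]. It lets us treat both procedures as conditioning on $\mathbf C=\mathbf X\cup\mathbf S^*$.

## 3 Instrumental Variables

Let $Z$, $T$, and $Y$ be a candidate instrument, a treatment, and an outcome, none of them in $\mathbf X$. The parameter of interest is the coefficient $\beta$ on the arrow $T\to Y$. The analyst knows the graph and the matrix $\Sigma=(\sigma_{ij})$ of covariances of $(Z,T,Y)$ in the selected population after adjustment for $\mathbf X$. Write $\Theta=(\theta_{ij})=\Sigma^{-1}$.

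Four estimators will appear. Their probability limits are

$$
\beta_{IV}=\frac{\sigma_{ZY}}{\sigma_{ZT}},\qquad
\beta_{OLS}=\frac{\sigma_{TY}}{\sigma_{TT}},\qquad
\beta_{OLS|Z}=-\frac{\theta_{TY}}{\theta_{YY}},\qquad
\beta_{CAL}=-\frac{\theta_{ZT}}{\theta_{ZY}} .
$$

The third is OLS with $Z$ as a control. The fourth regresses $Z$ on $T$ and $Y$ and takes minus the ratio of the two coefficients. It is the control outcome calibration estimator of Tchetgen Tchetgen [2014].

We make two assumptions.

- **A1:** Neither $Z$ nor any member of $\mathbf X\cup\mathbf S$ is $Y$ or a descendant of $Y$.
- **A2:** $\sigma_{ZT}\ne0$ and $\beta_{IV}\ne\beta_{OLS}$.

A1 permits conditioning on any other descendant of treatment, including mediators. A2 can be checked in the data and implies $\theta_{ZY}\neq0$. We do not assume exclusion.

**Definition 1.** The *identified set* consists of all values $\beta$ such that models on the graph with effect $\beta$ produce covariance matrices arbitrarily close to $\Sigma$.

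Let $E=Y-\beta T$ be the structural error. The *error graph* $G_0$ is obtained by adding $\mathbf S^*$, deleting the arrow $T\to Y$ and the descendants of $Y$, and renaming $Y$ as $E$. By A1, $G_0$ generates $(Z,T,E,\mathbf C)$, and $\beta$ is not among its parameters. The covariance matrix $\Sigma^\beta$ of $(Z,T,E)$ has the same determinant as $\Sigma$. Its off-diagonal entries, and those of its inverse $\Theta^\beta$, are

$$
\begin{aligned}
\sigma^\beta_{ZT}&=\sigma_{ZT}, &
\sigma^\beta_{ZE}&=\sigma_{ZT}(\beta_{IV}-\beta), &
\sigma^\beta_{TE}&=\sigma_{TT}(\beta_{OLS}-\beta),\\
\theta^\beta_{ZE}&=\theta_{ZY}, &
\theta^\beta_{ZT}&=\theta_{ZY}(\beta-\beta_{CAL}), &
\theta^\beta_{TE}&=\theta_{YY}(\beta-\beta_{OLS|Z}).
\end{aligned}\tag{1}
$$

An entry in the first row vanishes if $\mathbf C$ d-separates its two variables. An entry in the second row vanishes if $\mathbf C$ and the third variable do so. A2 rules out two of these six separations. Each of the other four makes one of the estimators consistent. The open problem concerns graphs in which none of the six holds.

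## 4 Bounds in IV: Qualitative Analysis

We state the criteria for any causal graph, any conditioning set $\mathbf C$, and any three *targets* $a,b,c$ outside $\mathbf C$. In the IV problem the graph is $G_0$ and the targets are $Z,T,E$. The graph is *nondegenerate* if no two targets are d-separated by $\mathbf C$, or by $\mathbf C$ together with the third target.

A single node can account for all dependence among the targets in two ways.

**Definition 2.** A node $M$ is a *hinge* if $\mathbf C$ d-separates every pair of targets once all arrows into $M$ are deleted. A node $H$, neither a target nor in $\mathbf C$, is a *hub* if $\mathbf C\cup\{H\}$ d-separates every pair of targets.

The targets become independent when we intervene on a hinge, or when we condition on a hub. A hinge may itself be a target or a member of $\mathbf C$.

The remaining criteria use the *equation graph*, a standard bipartite representation of a structural model [see Mooij 2026]. It has one node for each variable outside $\mathbf C$, and one node $e_V$ for the equation of each variable $V$, including $V\in\mathbf C$. An equation is joined to the variables that occur in it. Thus $e_V$ is joined to $V$ and to the parents of $V$, omitting those in $\mathbf C$.

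**Definition 3.** A *tripod* consists of three paths in the equation graph that run from a common center to the three targets and share no other node. The center may be a target. The tripod is *open* if the variables off it can be matched to distinct adjacent equations off it. It is a *fork tripod* if its center is a variable, and a *collider tripod* if its center is an equation.

Intuitively, an open fork tripod lets the graph copy one signal to all three targets. When $\mathbf C$ is empty, one exists exactly when the targets have a common ancestor. An open collider tripod lets the graph tie all three targets into one linear relation.

**Proposition 2.** *The existence of a hinge, a hub, an open fork tripod, and an open collider tripod can each be decided in polynomial time.*

## 5 Bounds in IV: Quantitative Analysis

### 5.1 Five Models for Three Variables

Let $\mathcal P$ be the set of covariance matrices of the targets given $\mathbf C$ that the graph can generate, together with their positive definite limits. For a symmetric $3\times3$ matrix $A$, write $\Pi(A)=A_{ab}A_{ac}A_{bc}$.

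**Theorem 1.** *Every nondegenerate causal graph is of exactly one of the following types. In each case, $\mathcal P$ is the set of all positive definite matrices $A$ that satisfy the stated constraint.*

| Type | Graphical condition | Constraint |
|---|---|---|
| I | a hinge exists | $\Pi(A)\le0$ |
| II | a hub exists | $\Pi(A^{-1})\le0$ |
| III | no hinge and no open fork tripod | $4\,\Pi(A)\le\det A$ |
| IV | no hub and no open collider tripod | $4\,\Pi(A^{-1})\le\det A^{-1}$ |
| V | open tripods of both kinds exist | none |

Each constraint is familiar from one small graph. Type I arises when three independent variables are selected on their sum. Type II is the one-factor model [Anderson and Rubin 1956]. Type III is the model in which each pair has its own hidden common cause [Drton and Yu 2010]. Type IV is the closure of the pairwise normalizable model of Malioutov et al. [2006]. The new content of Theorem 1 is that no arrangement of hidden variables and selection produces a sixth model, and that the stated conditions tell the five apart.

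### 5.2 Sharp Bounds on the Causal Effect

For a symmetric matrix with entries $m_{ij}$, write $m_{ij\cdot k}=m_{ij}-m_{ik}m_{jk}/m_{kk}$.

**Theorem 2.** *Assume A1 and A2, and suppose the graph generated $\Sigma$. If $G_0$ is degenerate, the identified set is one of the points $\beta_{IV}$, $\beta_{OLS}$, $\beta_{OLS|Z}$, $\beta_{CAL}$, as determined by (1). Otherwise the identified set is, according to the type of $G_0$:*

- *Type I: the closed interval between $\beta_{IV}$ and $\beta_{OLS}$.*
- *Type II: the closed interval between $\beta_{OLS|Z}$ and $\beta_{CAL}$.*
- *Type III: the closed interval with endpoints*
$$\frac{\beta_{IV}+\beta_{OLS}}2\;\pm\;\frac{\sqrt{\sigma_{ZZ\cdot T}\,\sigma_{YY\cdot T}}}{2|\sigma_{ZT}|}.$$
- *Type IV: the closed interval with endpoints*
$$\frac{\beta_{OLS|Z}+\beta_{CAL}}2\;\pm\;\frac{\sqrt{\theta_{ZZ\cdot Y}\,\theta_{TT\cdot Y}}}{2|\theta_{ZY}|}.$$
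- *Type V: the whole real line.*

*For a nondegenerate graph and almost every $\Sigma$, all but finitely many values in the identified set reproduce $\Sigma$ exactly.*

None of the bounds contains a sensitivity parameter. For illustration, take unit variances with $\sigma_{ZT}=0.6$, $\sigma_{TY}=0.5$, and $\sigma_{ZY}=0.1$. The intervals for types I to IV are $[0.17,\,0.50]$, $[0.69,\,2.75]$, $[-0.24,\,0.91]$, and $[0,\,3.44]$.

**Corollary 1.** *Under the assumptions of Theorem 2, the effect is bounded if and only if $G_0$ lacks at least one of the two kinds of open tripod. Otherwise no value of the effect is excluded.*

In particular, a graph never yields a merely one-sided bound, and the analyst can tell from the graph alone whether a bound will exist.

### 5.3 When IV and OLS Bracket the Effect

**Corollary 2.** *Assume A1, and suppose that $\mathbf C$ d-separates no two of $Z,T,E$ in $G_0$, so that $Z$ is relevant and both estimators are biased in general.*

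1. *The effect lies between $\beta_{IV}$ and $\beta_{OLS}$ in every model with $\sigma_{ZT}\ne0$ if and only if $G_0$ has a hinge.*
2. *The two biases never have opposite signs if and only if $G_0$ has a hub, or two of $Z,T,E$ are d-separated by $\mathbf C$ and the third.*
3. *In every other graph, both sign patterns occur.*

The intuition for the first claim is as follows. After an intervention on a hinge, the targets are independent. Restoring the equation of the hinge acts like conditioning on one collider, and so subtracts a rank-one matrix from their covariance matrix. The three induced covariances then have a nonpositive product. By (1), that product has the sign of the product of the two biases. The difficult part is to show that no other mechanism guarantees a bracket.

### 5.4 Treatment-Induced Selection

Each graph below also contains $T\to Y$. The analysis adjusts for $S$ or truncates on it, and $U$, $V$, $W$ are hidden.

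| | Other arrows | Type |
|---|---|---|
| (a) | $Z\to T\leftarrow U\to Y$, $\;T\to S$ | I, with hinge $T$ |
| (b) | $Z\to S\leftarrow T$, $\;S\leftarrow U\to Y$ | I, with hinge $S$ |
| (c) | $Z\leftarrow U\to T$, $\;U\to Y$, $\;T\to S$ | II, with hub $U$ |
| (d) | $Z\leftarrow V\to T\leftarrow U\to Y\leftarrow W\to Z$, $\;T\to S$ | III |
| (e) | graph (c) and $Z\to S$ | IV |
| (f) | graph (a) and $S\to Y$ | I under adjustment, V under truncation |
| (g) | graph (f) and $S\leftarrow W\to Y$ | V |
| (h) | graph (a) and $U\to S$ | V |

Graphs (a), (f), (g), and (h) are those of Elwert and Segarra [2020]. In (a), their bracket is sharp. Hence $\Sigma$ cannot reveal which of the two estimators is less biased.

In their other three graphs, $e_T$ is the center of an open collider tripod that reaches $E$ through $U$. Open fork tripods are:

- in (f) under truncation, $Z-e_T-T-e_S-S-e_E-E$, with center $T$;
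- in (g), $Z-e_T-T-e_S-W-e_E-E$, with center $T$;
- in (h), the paths $U-e_T-Z$, $\;U-e_S-T$, and $U-e_E-E$.

Under truncation in (g) and (h), the variable $S$ is matched to $e_{S^*}$. In all these cases, no function of $\Sigma$ bounds the effect.

The remaining graphs show that bounds do not require a conventional instrument. In (b), $Z$ affects only selection, and its entire first stage is produced by selection. In (d), $Z$ is a proxy for a valid instrument and is itself confounded with the outcome. The bound there comes from the independence of the three hidden causes.

## 6 Conclusion

We have determined what the covariances of an instrument, a treatment, and an outcome imply about the causal effect, in every linear normal acyclic model that does not condition on consequences of the outcome.

We draw three conclusions. First, only four bounded intervals lie between point identification and no identification. Second, the IV–OLS bracket is one of them, and it characterizes graphs with a hinge. Third, when both kinds of open tripod exist, progress requires more data or quantitative assumptions.

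The results have limits. Sharpness refers to the matrix $\Sigma$. Further instruments, covariances with the adjustment variables, or higher moments under a known selection rule may carry more information. Selection on the outcome is also outside our scope, because $\beta$ then affects the distribution of $(Z,T,E)$.

## 7 Appendix

### 7.1 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Neither selection nor conditioning on $\mathbf S^*$ changes the law of the other variables given $\mathbf S$. That law has a linear mean and constant covariance, so it suffices to compare the covariance matrices of $\mathbf S$. Call them $A$ before selection and $A_R$ after.

Multiplying a normal density by a log-concave function and renormalizing cannot increase its covariance matrix in the positive semidefinite order [Brascamp and Lieb 1976]. Hence $A_R^{-1}-A^{-1}=\Gamma'\Gamma$ for some $k\times k$ matrix $\Gamma$. Conditioning on $\mathbf S^*=\Gamma\mathbf S+N(0,I)$ then gives $A_R$. Conversely, $w(s)=\exp(-|\Gamma s|^2/2)$ realizes any $\Gamma$. For $k=1$, the ratio $A_R/A$ passes continuously from 1 to 0 as $s_0$ runs over the line. ∎

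*Proof of Proposition 2.* Hinges and hubs require three d-separation tests per node. For tripods, fix a center $m$ and build a bipartite graph as follows. On the left, place every node of the equation graph other than $m$ and the targets, together with one copy of $m$ for each target different from $m$. On the right, place every node except $m$. Join left $u$ to right $v$ if they are adjacent in the equation graph, or if $u=v$ is an equation.

A perfect matching assigns successors. Following them from $m$ gives a tripod. The other nodes are permuted among themselves, so the other variables receive distinct adjacent equations. Conversely, an open tripod gives a perfect matching, in which matched pairs off the tripod are swapped and unused equations are fixed. ∎

### 7.2 Preliminaries

Let $N$ be the set of variables outside $\mathbf C$, and let $n=|N|$. Conditional covariances do not depend on the value of $\mathbf C$, so set $\mathbf C=0$. The error of each equation is then a linear form $e(x)$ in $x\in\mathbb R^N$. The conditional density is proportional to

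$$\exp\Big(-\tfrac12\sum_e e(x)^2/\omega_e\Big),$$

where $\omega_e$ is the error variance. Stack the forms as the rows of a matrix $F$. It has rank $n$, and the equation graph gives its zero pattern.

Rescaling a row is absorbed by $\omega_e$. By continuity, $\mathcal P$ is therefore unchanged if we allow every $F$ of rank $n$ that vanishes outside this pattern. Rescaling columns shows that $\mathcal P$ is invariant under multiplying any target by a nonzero constant. Call $F$ *generic* if every subdeterminant that does not vanish identically is nonzero.

We construct elements of $\mathcal P$ as limits. Let $K$ and $J$ be disjoint sets of equations that together have rank $n$. Send the variances outside $K\cup J$ to infinity, and then those in $K$ to zero. The covariance converges to that of the normal law on $\{x:e(x)=0\text{ for }e\in K\}$ with quadratic form $\sum_{e\in J}e(x)^2/\omega_e$. We say that we *impose $K$ and keep noise in $J$*. If the limiting covariance of the targets is positive definite, it belongs to $\mathcal P$. If $J$ is a basis modulo $K$, its forms are independent in the limit.

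Write $\mathcal P_{\rm I},\dots,\mathcal P_{\rm V}$ for the five sets in Theorem 1. For positive definite $A$,

$$
\Pi(A)<0\iff A=D-vv'\iff A^{-1}=\tilde D+uu',\tag{2}
$$

for some positive diagonal $D,\tilde D$ and vectors $u,v$ without zero entries. For the first equivalence, take $v_a^2=-A_{ab}A_{ac}/A_{bc}$, $v_b=-A_{ab}/v_a$, and $v_c=-A_{ac}/v_a$. The second is the Sherman–Morrison formula.

Let $\mathsf M$ be the matroid of linear dependence among the rows of a generic $F$ and three additional rows, the coordinate forms of $a,b,c$. We write $K+e$ for $K\cup\{e\}$. A set of rows is independent exactly when it can be matched to distinct variables occurring in those rows, so $\mathsf M$ is a transversal matroid. A circuit with $d$ elements has rank $d-1$, and by Hall's theorem it involves at most $d-1$ variables. Hence:

$$\text{a union of circuits spans the coordinate subspace of the variables occurring in it.}\tag{3}$$

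We use the following published results. See Oxley [2011] for terminology and for M1 to M3.

- **M1.** No minor of a transversal matroid is isomorphic to $M(K_4)$, the rank-3 matroid of the six vertices of a complete quadrilateral. Every 3-connected binary matroid with at least four elements has an $M(K_4)$ minor.
- **M2.** Any two elements of a connected matroid lie in a common circuit, and also in a common cocircuit (the complement of a hyperplane).
- **M3** [Cunningham and Edmonds 1980]. A connected matroid with at least three elements is built by 2-sums along a tree. Each piece is a circuit or a cocircuit with at least three elements, or is 3-connected with at least four elements.
- **M4** [Oxley 1987]. Given three elements of a nonbinary 3-connected matroid, either some $U_{2,4}$ minor contains all three, or they form the rim or the spokes of a rank-3 whirl minor.

Here $U_{2,4}$ consists of four pairwise independent elements of total rank 2. The rank-3 whirl consists of a basis, the *spokes*, and a second basis, the *rim*. Each pair of spokes forms a circuit with one rim element.

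### 7.3 Tripods and Outer Bounds

A set $K$ of equations is a *fork witness* if $K+i$ is a basis for each target $i$. It is a *collider witness* if $K+i+j$ is a basis for each pair of targets. The next lemma holds for any zero pattern.

**Lemma 1.** *A fork witness exists if and only if an open fork tripod exists. A collider witness exists if and only if an open collider tripod exists.*

*Proof.* Let $K$ be a fork witness, and match it onto $N\setminus\{a\}$. Comparison with matchings onto $N\setminus\{b\}$ and $N\setminus\{c\}$ gives alternating paths from $a$ to $b$ and from $a$ to $c$. On both paths an equation is followed by its matched variable. So the last node $m$ of the second path that lies on the first is a variable. The first path and the part of the second after $m$ form a fork tripod. The matching shows that it is open.

Let $K$ be a collider witness, and match it onto $N\setminus\{b,c\}$. We similarly obtain an alternating path from $a$ to $b$ avoiding $c$, and one from $a$ to $c$ avoiding $b$. Now a variable is followed by its matched equation, so the last common node is an equation. This gives an open collider tripod.

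Conversely, given an open tripod, take its equations together with those matched to the variables off it. A fork tripod with any one target removed has a perfect matching. So does a collider tripod with any two targets removed. ∎

We will use a fork witness in *rooted form*. Switch the matching along the path from $a$ to $m$, so that $m$ is the unmatched variable. Draw an *arc* from $u$ to $v$ if $u\ne v$ occurs in the equation matched to $v$. No arc enters $m$, and the tripod becomes three directed paths out of $m$. These paths, without $m$, are the *legs*. One leg is empty if $m$ is a target.

Scale the matched coefficients to 1. The equations of the witness then express every variable in terms of $x_m$ and the errors. For generic coefficients, $x_v$ involves $x_m$ exactly when $v$ is reachable from $m$ along arcs. It involves the error of equation $f$ exactly when $v$ is reachable from the variable $v_f$ matched to $f$. Both claims follow by expanding the solution as a sum over walks, with small positive arc coefficients. Consequently:

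$$\text{if $K$ is a collider witness and $K+f$ a fork witness, then $v_f$ reaches at least two legs.}\tag{4}$$

Otherwise two targets would be multiples of $x_m$ modulo $K$.

**Lemma 2.** *A hinge implies $\mathcal P\subseteq\mathcal P_{\rm I}$, and a hub implies $\mathcal P\subseteq\mathcal P_{\rm II}$. If there is no open fork tripod, then $\mathcal P\subseteq\mathcal P_{\rm III}$. If there is no open collider tripod, then $\mathcal P\subseteq\mathcal P_{\rm IV}$.*

*Proof.* Let $A$ be a covariance matrix generated by the graph.

If $M$ is a hinge, delete the arrows into $M$ and give $M$ variance $t$. The targets are now uncorrelated. Add the original row $e_M$ to this system. By Sherman–Morrison, the off-diagonal covariances become $-v_iv_j$ for some vector $v$, so their product is nonpositive. Letting $t\to\infty$ recovers $A$.

If there is a hub, regression on it gives $A=D+uu'$ with $D$ positive diagonal. Hence $\Pi(A^{-1})\le0$.

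For the other two claims, absorb the variances into $F$. The Cauchy–Binet formula gives

$$\det(F'F)\,A=\sum_{|K|=n-1}y_Ky_K',\qquad y_K(i)=\pm\det F_{K,\,N\setminus\{i\}} .$$

If no fork witness exists, each $y_K$ has at most two nonzero entries. Change the sign of $y_K(a)$ in the terms supported on $\{a,b\}$. This negates $A_{ab}$, leaves the other entries unchanged, and preserves positive semidefiniteness. The new determinant is $\det A-4\Pi(A)$, which is therefore nonnegative.

Finally, let $Q=N\setminus\{a,b,c\}$, and let $F_Q$ consist of the corresponding columns. The matrix $A^{-1}$ is a Schur complement of $F'F$, so

$$\det(F_Q'F_Q)\,A^{-1}=\sum_{|K|=n-2}z_Kz_K',\qquad z_K(i)=\det F_{K,\,Q+i}.$$

If no collider witness exists, the same argument applies to $A^{-1}$. ∎

### 7.4 Freedom of the Coefficients

A matroid minor fixes which coefficients vanish. We also need to control the values of the others. For four pairwise independent vectors in a plane, write $e_3=\alpha_1e_1+\alpha_2e_2$ and $e_4=\gamma_1e_1+\gamma_2e_2$. Their *cross-ratio* is $\alpha_2\gamma_1/(\alpha_1\gamma_2)$. It is invariant under rescaling the vectors, and reordering them transforms it by a Möbius map.

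**Lemma 3.** *Consider any zero pattern. Let $K$ be a set of rows, and let $e_1,\dots,e_4$ be further rows such that $K+e_i+e_j$ is generically a basis for all $i\ne j$. As the matrix varies over generic values, the cross-ratio of $e_1,\dots,e_4$ modulo $K$ takes a dense set of real values.*

Coordinate forms may be among the rows, since row scaling is immaterial.

*Proof.* Introduce three new variables, and add to $K$ equations that set them equal to multiples of $e_1,e_2,e_3$. We may thus assume that $e_1,e_2,e_3$ are coordinate forms, which we treat as the targets. Put $f=e_4$. Then $K$ is a collider witness and $K+f$ is a fork witness, which we take in rooted form.

Start with the arcs of the tripod. Add arcs one at a time, each from a vertex already reachable from $v_f$ to one not yet reachable. Stop when two legs have been reached, as must happen by (4). Each step reaches at most one new leg. Name the targets so that leg $a$ is reached first and leg $b$ second. No added arc leaves leg $b$, and none touches leg $c$.

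Give the first arc of leg $b$ the coefficient $s$. Give the other retained arcs small positive coefficients, and set the rest to zero. Modulo $K$,

$$x_c=\kappa x_m,\qquad x_a=\alpha_1x_m+\alpha_2f,\qquad x_b=(\gamma_0+\gamma_1s)\,x_m+\gamma_2f,$$

where the constants do not depend on $s$ and all but possibly $\gamma_0$ are positive. The cross-ratio of $(x_c,f,x_a,x_b)$ is a nonconstant affine function of $s$. Generic matrices near these special ones approximate its values. ∎

**Lemma 4.** *Consider any zero pattern. Suppose that, modulo a set $K$ of equations, each of $\{x_i,x_j\}$, $\{f,g\}$, $\{f,x_i\}$, and $\{f,x_j\}$ is generically a basis. Impose $K$ and keep noise in $f$ and $g$. For some generic matrix, the absolute correlation of $x_i$ and $x_j$ takes every value in $(0,1)$ as the two variances vary.*

*Proof.* In the coordinates $(x_i,x_j)$, write $f=v$ and $g=w$, where $v_1v_2\neq0$. If $w_1w_2\ne0$, Lemma 3 lets us arrange $v_1v_2w_1w_2<0$. The precision matrix is proportional to $vv'+tww'$ with $t>0$ arbitrary. The absolute correlation tends to 1 as $t\to0$. It vanishes at some $t>0$ if $w_1w_2\neq0$, and otherwise tends to 0 as $t\to\infty$. ∎

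### 7.5 Graphs with Both Kinds of Tripod

**Lemma 5.** *If witnesses of both kinds exist, then some collider witness is contained in some fork witness.*

*Proof.* Choose a fork witness $K_1$ and a collider witness $K_2$ with $|K_1\cap K_2|$ maximal. Contract the intersection, so that the two sets are disjoint. We have $|K_1|=|K_2|+1$. Suppose that $K_2\ne\emptyset$.

Let $y\in K_1$. By maximality, $K_2+y$ is not a fork witness. So $y$ lies in the span of the independent set $K_2+i$ for some target $i$. Assign $y$ to one such $i$. Let $D(y)$ be the set of elements of $K_2$ with nonzero coefficient in this expansion of $y$.

Suppose $y$ is assigned to $a$ and $d\in D(y)$. Work in the projective plane obtained by contracting $K_2\setminus\{d\}$. There the targets are distinct points, and $d$ lies on none of the lines $ab$, $ac$, $bc$. The point $y$ lies on the line $da$ and differs from $a$. Hence $\{y,a,b\}$ and $\{y,a,c\}$ are bases. By maximality, $(K_2\setminus\{d\})+y$ is not a collider witness, so $y$ lies on $bc$. Thus $y$ is the intersection of $da$ and $bc$. Since $y\neq a$, no three of $a,b,c,d$ are collinear.

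If also $d\in D(y')$ for some $y'$ assigned to another target, say $b$, then $y'$ is the intersection of $db$ and $ac$. The points $a,b,c,d,y,y'$ then form $M(K_4)$, contrary to M1.

Let $Y_i$ be the set of elements assigned to $i$, and let $D_i=\bigcup_{y\in Y_i}D(y)$. We have shown that $D_a,D_b,D_c$ are disjoint. The independent set $Y_i+i$ lies in the span of $D_i+i$, so $|Y_i|\le|D_i|$. Summing gives $|K_1|\le|K_2|$, a contradiction. ∎

**Lemma 6.** *If open tripods of both kinds exist, then $\mathcal P=\mathcal P_{\rm V}$.*

*Proof.* By Lemmas 1 and 5, there is a collider witness $K$ such that $K+f$ is a fork witness. Take $K+f$ in rooted form. Its null vector is supported on variables reachable from $m$. Since $F$ has rank $n$, some equation $g\notin K+f$ contains such a variable.

*Case 1: some directed path leads from one leg to another.* Take a shortest such path, say from leg $a$ to a vertex $z$ of leg $b$. Its interior avoids the tripod. Retain the tripod, this path, and a shortest directed path from their union to a variable of $g$. Set the coefficients of all other arcs to zero, and keep only that one variable in $g$. Keep noise in $g$ and in the equations matched to $z$ and to the first vertex of leg $a$. Impose the rest of $K+f$.

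Every variable on the retained paths is now a multiple of $x_a$, $x_b$, or $x_c$, and all other variables are zero. The three noisy equations become

$$u=(u_a,u_b,u_c),\qquad v=(v_a,0,v_c),\qquad t\,\delta_i,$$

where $\delta_i$ is the unit vector of one fixed target and the six coefficients are arbitrary nonzero numbers.

Let $A$ be any positive definite matrix. Then $A^{-1}-\delta_i\delta_i'/A_{ii}$ is positive semidefinite of rank 2, so it equals $uu'+vv'$ for some $u,v$. Rotating the pair $(u,v)$ makes $v_b=0$. Hence $A\in\mathcal P$.

*Case 2: no directed path leads from one leg to another.* By (4), $v_f$ reaches two legs, say $a$ and $b$. A directed path from $m$ to a variable of $g$ meets at most one leg, so we may assume that it avoids leg $b$. A directed path from $v_f$ to leg $a$ avoids legs $b$ and $c$.

Remove the variables of leg $b$ from every equation not matched to that leg. The other variables, with their matched equations and $g$, now form a system of their own. Give it generic coefficients, and work modulo its equations other than $f$ and $g$. Then $x_m$ and $f$ form a basis, and each of $x_a,x_c,g$ involves $x_m$. Also $x_a$ and $x_c$ are linearly independent, as we see by retaining only the tripod and one path from $v_f$ to leg $a$. By Lemma 4 and rescaling, the attainable covariance matrices of $(x_a,x_c)$ are dense.

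Leg $b$ receives an arc from $m$. It also receives an arc from a vertex $z$ that is reachable from $v_f$ without meeting leg $b$. Since $x_z$ involves $f$, the forms $x_m,x_z$ span the same plane as $x_a,x_c$. Retain these two arcs and those along the leg. Keep noise in the equation matched to $b$, and impose the other equations of the leg. Then $x_b$ is an arbitrary combination of $x_a$ and $x_c$ plus independent noise of arbitrary variance. Hence $\mathcal P=\mathcal P_{\rm V}$. ∎

### 7.6 Inner Bounds for All Graphs

**Lemma 7.** *In a nondegenerate graph, at least one of the following holds:*

1. *There is a hinge, and $\mathcal P\supseteq\mathcal P_{\rm I}$.*
2. *There is a hub, and $\mathcal P\supseteq\mathcal P_{\rm II}$.*
3. *$\mathcal P\supseteq\mathcal P_{\rm III}$.*
4. *$\mathcal P\supseteq\mathcal P_{\rm IV}$.*
5. *$\mathcal P=\mathcal P_{\rm V}$.*

*Proof.* Keep only the targets, $\mathbf C$, and their ancestors, and discard zero rows. This changes neither $\mathcal P$ nor the d-separations used below.

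Now every element of $\mathsf M$ lies in a circuit, because some basis avoids it. Indeed, $\{e_V:V\in N\}$ is a basis. To avoid one of its members $e_V$, follow a directed path from $V$ to its first node in $\mathbf C\cup\{a,b,c\}$. Match each variable on the path to the equation of the next node, and match a final target to its coordinate form. Match every other variable to its own equation.

By (3), different components of $\mathsf M$ involve disjoint sets of variables, and these sets are independent given $\mathbf C$. So the targets lie in one component. We discard the others and assume that $\mathsf M$ is connected.

Apply M3, and take the piece $\mathsf M_0$ at the median of the three tree nodes that contain the targets. Each element of $\mathsf M_0$ is either an element of $\mathsf M$ or the attachment point of a branch. This partitions the elements of $\mathsf M$ into parts $P_1,\dots,P_k$, with $a\in P_1$, $b\in P_2$, and $c\in P_3$. Let $W_i$ be the span of $P_i$.

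**Case A: $\mathsf M_0$ is a circuit.** Then $\sum_i\dim W_i=n+1$. If an element of a non-singleton part is outside the span of the rest of that part, split it off as a new part. This preserves the sum. We may therefore assume that each part is a singleton or a union of circuits.

Up to scale there is exactly one relation $\sum_ip_i=0$ with $p_i\in W_i$. Every $p_i$ is nonzero, since $\mathsf M$ is connected. So every proper subfamily of the $W_i$ is linearly independent.

*There is a hinge.* Let $\Phi$ be the set of equations that form singleton parts. By (3), each other part spans a coordinate subspace. The corresponding blocks of variables are pairwise disjoint, because $k\ge3$. Let $L$ be the set of variables in no block. Counting dimensions gives $|\Phi|=|L|+1$.

A variable of $L$ occurs only in equations of $\Phi$, and it occurs in its own equation. Hence

$$\Phi=\{e_V:V\in L\}\cup\{e_M\}\quad\text{for some node }M\notin L.$$

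Delete the arrows into $M$. All children of nodes in $L$ now lie in $L$, so $L$ and its equations can be dropped without affecting the other variables. Each remaining equation involves at most one block. The targets lie in different blocks and are thus independent given $\mathbf C$ for all parameter values. So $M$ is a hinge.

*All of $\mathcal P_{\rm I}$ is attained.* Return to the original graph. If $P_1=\{a\}$, then all equations lie in the linearly independent spaces $W_2,\dots,W_k$. This makes $b$ and $c$ independent, contrary to nondegeneracy. So $P_1$ is a union of circuits.

The space $W_1$ meets the sum of the other spaces only in the line through $p_1$. The matroid on $P_1+p_1$ is therefore connected, since a component avoiding $p_1$ would be a component of $\mathsf M$. By M2, some hyperplane of $W_1$, spanned by equations of $P_1$, avoids both $a$ and $p_1$. Since $a$ lies in the span of the equations of $P_1$, some equation $a^*\in P_1$ also avoids it. Modulo this hyperplane, $a$, $a^*$, and $p_1$ are nonzero multiples of each other. Choose hyperplanes and equations $b^*\in P_2$ and $c^*\in P_3$ in the same way.

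Impose the equations in the three hyperplanes, and all parts other than $P_1,P_2,P_3,\{e_M\}$. Keep noise in $a^*,b^*,c^*,e_M$. The targets are now coordinates, and $e_M$ involves all three. After rescaling the targets, the precision matrix is an arbitrary $\tilde D+uu'$ as in (2). Taking limits gives alternative 1.

**Case B: $\mathsf M_0$ is a cocircuit.** Merge $P_4,\dots,P_k$ into $P_3$. The rank formula for 2-sums gives

$$\dim\sum_{i\in I}W_i=1+\sum_{i\in I}(\dim W_i-1)\qquad\text{for nonempty }I\subseteq\{1,2,3\}.$$

Thus the three spaces share a line, and each meets the sum of the other two in exactly that line.

*There is a hub.* Every element of $P_1$ lies in the span of the other elements of $\mathsf M$. Since $W_3\cap(W_1+W_2)\subseteq W_2$, it lies in the span of the other elements of $P_1\cup P_2$. By symmetry, each $P_i\cup P_j$ is a union of circuits. By (3), each $W_i+W_j$ is a coordinate subspace. So is $W_1=(W_1+W_2)\cap(W_1+W_3)$, and likewise $W_2$ and $W_3$.

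The common line is therefore spanned by a single coordinate $x_H$. Equations in different parts share no variable except $H$, so the three blocks of variables are independent given $\mathbf C$ and $H$. By nondegeneracy $H$ is not a target. It is a hub.

*All of $\mathcal P_{\rm II}$ is attained.* As in Case A, the matroid on $P_1+x_H$ is connected. Take a circuit in it that contains $a$ and $x_H$. This circuit also contains an equation $a^*$. Extend its equations to a set $B_1$ of equations in $P_1$ such that $B_1+x_H$ is a basis of $W_1$. Define $b^*,B_2$ and $c^*,B_3$ likewise. The union $B$ of these sets has rank $n-1$. Some equation $g$ lies outside its span, say $g\in P_1$.

Keep noise in $a^*,b^*,c^*,g$, and impose the rest of $B$. Then $x_a$ and $x_H$ are combinations of $a^*$ and $g$. Lemma 4, with $K=B\setminus\{a^*\}$ and $f=a^*$, makes their absolute correlation arbitrary in $(0,1)$. Each of $x_b$ and $x_c$ is a nonzero multiple of $x_H$ plus independent noise of arbitrary variance. After rescaling, the covariance matrix is an arbitrary $\tilde D+uu'$. By (2), alternative 2 holds.

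**Case C: $\mathsf M_0$ is 3-connected with at least four elements.** In each branch choose an element of $\mathsf M$, taking the target if there is one. By M2, a circuit of the branch contains this element and the attachment point. Contract the rest of that circuit and delete the rest of the branch. We obtain a minor of $\mathsf M$ that is isomorphic to $\mathsf M_0$ and contains $a,b,c$. By M1 it is nonbinary, so M4 applies.

Suppose that a $U_{2,4}$ minor has elements $a,b,c,f$. It arises by contracting an independent set $K$ of $n-2$ equations. Then $K$ is a collider witness and $K+f$ is a fork witness. Lemmas 1 and 6 give alternative 5.

Suppose next that the targets form the rim of a whirl minor, with equations $h_1,h_2,h_3$ as spokes. Modulo the contracted equations,

$$x_a=\alpha_1h_1+\alpha_3h_3,\qquad x_b=\gamma_1h_1+\gamma_2h_2,\qquad x_c=\eta_2h_2+\eta_3h_3 .$$

Let $B$ be this coefficient matrix. Up to rescaling rows and columns, it is determined by $\chi=\alpha_1\gamma_2\eta_3/(\alpha_3\gamma_1\eta_2)$. If we also contract $x_a$, then $h_1,h_2,x_b,x_c$ are pairwise independent with cross-ratio $-\chi$. By Lemma 3, $\chi$ takes a dense set of values. Keeping noise in the spokes, we conclude that $\mathcal P$ contains $BB'$ for every invertible $B$ with this zero pattern.

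These matrices are dense in $\mathcal P_{\rm III}$. It suffices to represent a correlation matrix in $\mathcal P_{\rm III}$ whose entries at $ab$, $ac$, $bc$ have nonzero absolute values $r,s,t$. Positive definiteness and the type III constraint give $1-r^2-s^2-t^2-2rst\ge0$, that is,

$$t\le\sqrt{(1-r^2)(1-s^2)}-rs .$$

Give the rows of $B$ unit length, and put $\tau=\alpha_3^2/\alpha_1^2$. Choose $\gamma_1$ and $\eta_3$ to reproduce the correlations at $ab$ and $ac$. This is possible for $s^2/(1-s^2)\le\tau\le(1-r^2)/r^2$, and then

$$(\gamma_2\eta_2)^2=(1-r^2-r^2\tau)(1-s^2-s^2/\tau).$$

The right side vanishes at both ends of the interval. At their geometric mean it equals $\big(\sqrt{(1-r^2)(1-s^2)}-rs\big)^2\ge t^2$. So it equals $t^2$ for some $\tau$, and the sign of $\eta_2$ is free. Alternative 3 holds.

Finally, suppose that the targets are the spokes. The three rim equations are then combinations of the targets with a coefficient matrix $B$ of the same pattern. Keeping noise in them gives the precision matrix $B'B$. The preceding argument applies to $B'$ and gives alternative 4. ∎

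### 7.7 Proof of the Main Results

*Proof of Theorem 1.* Clearly $\mathcal P_{\rm I}\subseteq\mathcal P_{\rm III}$ and $\mathcal P_{\rm II}\subseteq\mathcal P_{\rm IV}$. The identity matrix is interior to $\mathcal P_{\rm III}$ and $\mathcal P_{\rm IV}$, but not to $\mathcal P_{\rm I}$ or $\mathcal P_{\rm II}$. The correlation matrix with all correlations $0.9$ lies in $\mathcal P_{\rm II}$ but not in $\mathcal P_{\rm III}$. Its inverse lies in $\mathcal P_{\rm I}$ but not in $\mathcal P_{\rm IV}$.

If there is a hinge, Lemma 2 gives $\mathcal P\subseteq\mathcal P_{\rm I}$. This excludes alternatives 2 to 5 of Lemma 7, so $\mathcal P=\mathcal P_{\rm I}$.

If there is no hinge and no open fork tripod, Lemma 2 gives $\mathcal P\subseteq\mathcal P_{\rm III}$. This excludes alternatives 2, 4, and 5, each of which implies $\mathcal P\supseteq\mathcal P_{\rm II}$. Alternative 1 is excluded by assumption. So $\mathcal P=\mathcal P_{\rm III}$.

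Types II and IV follow in the same way, and type V is Lemma 6. The five graphical conditions are exhaustive by their form. They are mutually exclusive because the five sets are distinct. ∎

*Proof of Theorem 2.* By A1 and Proposition 1, a value $\beta$ is in the identified set exactly when $\Sigma^\beta$ belongs to the set $\mathcal P$ of $G_0$. The degenerate case follows from (1) and A2. In the other cases, (1) gives

$$\Pi(\Sigma^\beta)=\sigma_{ZT}^2\sigma_{TT}(\beta-\beta_{IV})(\beta-\beta_{OLS}),\qquad
\Pi(\Theta^\beta)=\theta_{ZY}^2\theta_{YY}(\beta-\beta_{OLS|Z})(\beta-\beta_{CAL}).$$

Theorem 1 now yields types I, II, and V directly. For type III, completing the square gives

$$\Big(\beta-\frac{\beta_{IV}+\beta_{OLS}}2\Big)^2\le\frac{(\beta_{IV}-\beta_{OLS})^2}4+\frac{\det\Sigma}{4\sigma_{ZT}^2\sigma_{TT}}
=\frac{\sigma_{ZZ\cdot T}\,\sigma_{YY\cdot T}}{4\sigma_{ZT}^2}.$$

Here we used $\beta_{IV}-\beta_{OLS}=\sigma_{ZY\cdot T}/\sigma_{ZT}$ and $\det\Sigma=\sigma_{TT}(\sigma_{ZZ\cdot T}\sigma_{YY\cdot T}-\sigma_{ZY\cdot T}^2)$. Type IV is the same calculation for $\Theta$, with $T$ and $Y$ exchanged.

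The matrices that $G_0$ generates exactly form a semialgebraic set. The points added by taking its closure thus lie in the zero set of a nonzero polynomial $q$. If $q(\Sigma)\ne0$, then $q(\Sigma^\beta)$ is a nonzero polynomial in $\beta$ and has finitely many roots. This proves the last claim. ∎

*Proof of the corollaries.* Corollary 1 follows from Theorem 2 and Lemma 6.

For Corollary 2, the product of the two biases has the sign of $\Pi(\Sigma^\beta)$. Suppose first that two targets $a,b$ are d-separated by $\mathbf C$ and the third. With $A=\Sigma^\beta$, we have $A_{ac}A_{bc}=A_{ab}A_{cc}$, so $\Pi(A)=A_{ab}^2A_{cc}$. This is always nonnegative and sometimes positive, and by Lemma 2 there is no hinge.

Otherwise $G_0$ is nondegenerate and Theorem 1 applies. On $\mathcal P_{\rm I}$ the product is nonpositive, and by (2) it is nonnegative on $\mathcal P_{\rm II}$. It does not vanish identically on either set. The other three sets contain a neighborhood of the identity, where it takes both signs. ∎
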